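# What Homogeneity Leaves of the Smooth Kolmogorov Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coppejans (2000) models a regression function as a finite sum of terms $g_k(\lambda_{1,k}\phi_k(x_1)+\cdots+\lambda_{d,k}\phi_k(x_d))$, with nonnegative weights and $\phi_k'>0$. This paper asks which functions in that model are homogeneous. Suppose that the components are continuously differentiable and that no term involves exactly two regressors. Then, for any number of terms, the homogeneous functions lie in an explicit parametric family built from CES functions, Cobb–Douglas monomials with complex exponents, and logarithms. With sub-Gaussian errors and known bounds on the function and its gradient, they can be estimated in $L_2$ at the rate $\sqrt{\log n/n}$. For $d\geq3$, at least three terms, and large enough bounds, this rate is minimax. Terms with two regressors admit further solutions, one of which comes from a theta function. If the inner functions are twice continuously differentiable and the regressors stay away from the boundary, each fixed homogeneous function can still be estimated at the rate $n^{-1/2+\eta}$ for every $\eta>0$.

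KEY WORDS: Kolmogorov Superposition, Homogeneity, CES Functions, Functional Equations, Minimax Rates.

## 1 Introduction

Economic theory seldom supplies a functional form, but it often implies homogeneity. Cost functions are homogeneous of degree one in prices, and demand functions are homogeneous of degree zero in prices and income. A researcher who adopts a flexible model therefore needs to know how much flexibility remains once the restriction holds.

We study this question for the *Lin-Supe* model of Coppejans (2000),

$$f(x)=\sum_{k=1}^{m}g_k\big(\lambda_{1,k}\phi_k(x_1)+\cdots+\lambda_{d,k}\phi_k(x_d)\big),\tag{1}$$

where $m=2d+1$, $\lambda_{j,k}\geq0$, $\phi_k'>0$, and the components have $q\geq1$ continuous derivatives. The model is motivated by the theorem of Kolmogorov (1957) and Lorentz (1966), under which every continuous function has this form with continuous outer and increasing inner functions. Coppejans reports the univariate rate $n^{-q/(2q+1)}$, and he lists linear homogeneity among the further restrictions that can be enforced. He does not ask which functions satisfy both (1) and that restriction.

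For a single mean, the answer is classical (Hardy, Littlewood, and Pólya, 1952, Theorem 84).

**THEOREM 1** Let $\phi$ be continuous and strictly monotone on $(0,\infty)$. If the mean $\phi^{-1}(\sum_j\lambda_j\phi(x_j))$ is homogeneous of degree one for all positive weights summing to one, then it is a power mean or the geometric mean.

In economic language, only the CES and Cobb–Douglas forms survive; see also Bergson (1936), Losonczi (2010), and Páles and Zakaria (2017). These results concern one aggregator. A sum is harder, because it can be homogeneous when none of its terms is.

Our main result is that such cancellations add only finitely many parameters, provided that no term involves exactly two regressors. If $f$ is homogeneous of degree $\gamma$, then

$$f(x)=\sum_{k=1}^{m}P_k(x)^{\gamma}\left[\alpha_k+\beta_k\log\frac{P_k(x)}{x_1}\right]+R(x),\qquad P_k(x)=\Big(\sum_{j=1}^dw_{j,k}x_j^{r_k}\Big)^{1/r_k}.\tag{2}$$

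Here $r_k\neq0$, and the weights of each $P_k$ are nonnegative and not all zero. The remainder $R$ is a linear combination of a bounded number of functions $\prod_jx_j^{\nu_j}(\log x_j)^{l_j}$, with complex $\nu_j$ and bounded integers $l_j\geq0$. One continuous derivative suffices, $m$ is arbitrary, and no genericity is assumed. The proviso holds, for instance, if $d\geq3$ and all weights are positive, as they are in Lorentz's theorem.

For an unrestricted smooth regression, homogeneity removes one dimension (Tripathi and Kim, 2003). Superposition models already have one-dimensional rates (see also Horowitz and Mammen, 2007). We show that, under the same proviso, the two restrictions together give the rate $\sqrt{\log n/n}$ over bounded Lipschitz classes, and that the logarithm cannot in general be removed.

With two-regressor terms, (2) can fail. For twice continuously differentiable inner functions we prove instead that the local Fourier coefficients of $f$, in the logarithms of the regressors, are $p$-summable for every $p>0$. This gives a nearly parametric rate for each fixed $f$, away from the boundary.

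The closest work on several terms concerns identification. Fronzi (2026) proves uniqueness of analytic representations under nondegeneracy conditions when $d\geq2m$, a range that excludes $m=2d+1$. His Theorem 5.3 treats $m=2$ and $d=3$ when one outer function is not an exponential polynomial, using a rank bound for planar webs. Proposition 1 below extends the main step of that result to any number of terms, with $C^1$ inner and continuous outer functions.

Several other ideas are borrowed. Lemma 1 is a version of Bol's bound, and Lemma 4 adapts Abel's method of elimination (for both, see Pereira and Pirio, 2015). Marín, Pereira, and Pirio (2006) obtain exponential polynomials by letting a symmetry act on the relations of a web. The passage from finite rank and homogeneity to powers and logarithms parallels Gorman (1981).

Section 2 derives the functional form and Section 3 gives the rates. Section 4 contains examples, and Section 5 discusses what remains open.

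## 2 Functional Form

Fix $0<a<b$ and $d\geq2$. We allow each regressor its own inner function.

**DEFINITION 1** An *index* on an open box is a nonconstant function $\psi(x)=\sum_j\phi_j(x_j)$ in which each $\phi_j$ is either constant or $C^1$ with nowhere vanishing derivative. In the second case $x_j$ is *active*. The set $\mathcal F_m$ consists of the functions $\sum_{k=1}^mg_k(\psi_k)$ on $(a,b)^d$, where $g_k\in C^1$ and each index $\psi_k=\sum_j\phi_{j,k}$ increases in its active variables. The subset $\mathcal F_m^*$ consists of those with such a representation in which no index has exactly two active variables.

A function is homogeneous of degree $\gamma\in\mathbb R$ if $f(cx)=c^\gamma f(x)$ whenever both points lie in the cube.

Two indices are *equivalent* on a box if one is an affine function of the other there. If two indices have parallel gradients on a box, they have the same active variables and each is a continuous function of the other. If at least two variables are active, they are in fact equivalent: the ratios of their partial derivatives agree and depend on different variables, so they are constant.

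The *rank* of a function $K(x,v)$ is the dimension of the span of the functions $K(\cdot,v)$. It equals the largest rank of a matrix $[K(x_i,v_l)]$, so it is symmetric in the two arguments and cannot increase in a pointwise limit.

Let $\mathcal E_M$ be the set of exponential polynomials of order at most $M$, that is, solutions of nontrivial homogeneous linear differential equations with constant coefficients and order at most $M$. We use the following standard fact (compare Anselone and Korevaar, 1964).

(E) *Let $g$ be continuous, and suppose that its small translates, restricted to an open interval $J$, lie in an $M$-dimensional space $V$ of continuous functions. Then $g$ is smooth on $J$ and all its derivatives lie in $V$. In particular, $g\in\mathcal E_M$ on $J$.*

Indeed, the coordinates of $g(\cdot+s)$ in a basis of $V$ are $\int g(u+s)w_i(u)\,du$ for suitable $w_i\in C_c^\infty(J)$, and these are smooth in $s$. Conversely, $g(u+s)$ has rank at most $M$ when $g\in\mathcal E_M$. Hence $\mathcal E_M$ is closed under locally uniform limits. By analytic continuation, membership in $\mathcal E_M$ is a local property.

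We begin by determining which terms can take part in a cancellation.

**LEMMA 1** Let $\chi_1,\ldots,\chi_m$ be $C^1$ on a neighborhood $U$ of $p\in\mathbb R^2$, with nonzero and pairwise nonparallel gradients at $p$. Consider all continuous solutions $(u_1,\ldots,u_m)$ of $\sum_ku_k(\chi_k)=0$ on $U$. There are open intervals $J_k\ni\chi_k(p)$ such that the restrictions $(u_k|_{J_k})_k$ form a space of dimension at most $m(m-1)$.

**Proof** The case $m=1$ is trivial. Normalize so that $p=0$, $\chi_k(0)=0$, and $e_k=\nabla\chi_k(0)$ has unit length. As $\delta\to0$, the function $\chi_k^\delta(y)=\chi_k(\delta y)/\delta$ tends to $e_k\cdot y$ in $C^1$ on bounded sets. Let $\mathcal R_\delta\subset C([-1,1])^m$ consist of the rescaled solutions $(u_k(\delta\,\cdot))_k$.

Let $Y_k^\delta(z,s)$ be the local inverse of $y\mapsto(\chi_k^\delta(y),e_k^\perp\cdot y)$. For $l\neq k$,

$$v=\chi_l^\delta(Y_k^\delta(z,s))\longrightarrow z\,e_l\cdot e_k+s\,e_l\cdot e_k^\perp$$

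in $C^1$ on $|z|\leq1$, $|s|\leq\eta$. Since $|e_l\cdot e_k|<1$, we can fix $\eta$ so that, for small $\delta$, $|v|<1$ and $\partial v/\partial s$ is bounded away from zero.

Evaluate the equation at $Y_k^\delta(z,s)$ and integrate against a continuous probability density supported in $(-\eta,\eta)$. In each term $l\neq k$, change variables from $s$ to $v$. This gives $u=A_\delta u$ on $\mathcal R_\delta$, where $A_\delta$ is a matrix of integral operators whose kernels are continuous and converge uniformly. Thus $A_\delta$ converges in norm to a compact operator, and every bounded sequence $u^\delta\in\mathcal R_\delta$ with $\delta\to0$ has a convergent subsequence.

Any limit satisfies $\sum_ku_k(e_k\cdot y)=0$ on the unit disc. Differencing in the directions $e_l^\perp$, $l\neq k$, shows that $u_k$ is a polynomial of degree at most $m-2$. So the limits lie in a space of dimension $m(m-1)$. If $\dim\mathcal R_\delta$ were larger along a sequence, we could choose $m(m-1)+1$ unit vectors in each $\mathcal R_\delta$, each at distance at least $1/2$ from the span of its predecessors. Their limits would be independent, a contradiction. □

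**LEMMA 2** Let $\phi_1,\ldots,\phi_m$ be $C^1$, with $\phi_k(0)=0$ and with distinct nonzero slopes $\mu_k=\phi_k'(0)$. Let the $g_k$ be continuous. If

$$K(x,v)=\sum_kg_k(v+\phi_k(x))$$

has rank at most $D$ near the origin, then each $g_k$ belongs to $\mathcal E_{m^2(D+1)}$ near zero.

**Proof** The functions $K(\cdot,v)$ lie in a fixed space of dimension at most $D$. This remains true if every $g_k$ is convolved with the same mollifier. Since $\mathcal E_M$ is closed, we may assume that the $g_k$ are smooth. It also remains true if each $g_k$ is replaced by $u_k=Q(\partial)g_k$, for one polynomial $Q$.

We claim that if all derivatives of order less than $m(D+1)$ of all the $u_k$ vanish at $v_0$, then all their derivatives vanish there. Otherwise let $p\geq m(D+1)$ be the first order at which one does not, and put $c_k=u_k^{(p)}(v_0)/p!$. Then

$$\delta^{-p}\sum_ku_k(v_0+\delta v+\phi_k(\delta x))\longrightarrow\sum_{i=0}^p\binom pi\Big(\sum_kc_k\mu_k^i\Big)x^iv^{p-i}.$$

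The rank of the limit is the number of $i$ for which $\sum_kc_k\mu_k^i\neq0$. By the Vandermonde determinant, every block of $m$ consecutive values of $i$ contains one. The rank therefore exceeds $D$, which is impossible.

The hypothesis of the claim consists of $M=m^2(D+1)$ linear conditions on $Q$. Hence, at each $v_0$, it holds for some nonzero $Q$ of degree at most $M$. So for $g=g_k$, the infinite Hankel matrix $[g^{(i+l)}(v)]_{i,l\geq0}$ has rank at most $M$ at every $v$.

Let $r$ be its maximal rank; we may assume $r\geq1$. By Kronecker's theorem, an infinite Hankel matrix of rank $r$ has a nonzero leading $r\times r$ minor. This minor, $\Delta(v)$, is the Wronskian of $g,\ldots,g^{(r-1)}$, while the Wronskian of $g,\ldots,g^{(r)}$ vanishes identically. On a component of $\{\Delta\neq0\}$, it follows that $g$ solves a constant coefficient equation of order $r$. Abel's formula gives $\Delta=c_1e^{c_2v}$ there. Thus $\Delta$ cannot vanish at an endpoint, and the component is the whole interval. □

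**PROPOSITION 1** Suppose that $\sum_{k=1}^mg_k(\psi_k)=0$ on an open box $B$, where the $g_k$ are continuous and the $\psi_k$ are indices. If $\psi_1$ has at least three active variables and is not equivalent to another $\psi_k$ on any sub-box, then $g_1\in\mathcal E_{3m^4}$ on $\psi_1(B)$.

**Proof** Let $x$ be one active variable of $\psi_1$, let $y$ collect all the other variables, and write $\psi_k=\phi_k(x)+\chi_k(y)$. Fix $z\in\psi_1(B)$. It suffices to prove the conclusion near $z$.

The level set $\{\psi_1=z\}$ projects onto an open set of values of $y$. Choose $(x_0,y_0)$ on it so that $y_0$ avoids the boundaries of the closed sets where two of the gradients $\nabla\chi_k$ are parallel. Near $y_0$, the nonconstant $\chi_k$ then fall into classes. Members of one class are continuous functions of each other, and members of different classes have nonparallel gradients.

Let $\mathcal C$ be the class of $\chi_1$. Since $\chi_1$ has at least two active variables, affine normalizations give $\chi_k=\chi_1$ near $y_0$ for $k\in\mathcal C$. As the point moves slightly on the level set, $x_0$ covers an interval. We may therefore assume that, for $k,l\in\mathcal C$, either $\phi_k'(x_0)\neq\phi_l'(x_0)$ or $\phi_k'=\phi_l'$ near $x_0$. In the second case, merge the two terms. By hypothesis, the first term is never merged.

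Restrict $y$ to a plane through $y_0$ on which the gradients of the class representatives remain nonzero and pairwise nonparallel. For each fixed $x$, summing within classes gives a solution of the equation in Lemma 1. Its component for $\mathcal C$ is

$$v\longmapsto c(x)+\sum_{k\in\mathcal C}g_k(v+\phi_k(x)),$$

where $c(x)$ collects the terms with constant $\chi_k$. By Lemma 1, this function of $(x,v)$ has rank at most $m(m-1)$ locally. Remove $c(x)$ and the term with constant $\phi_k$, if there is one. The rank is then at most $m(m-1)+2$, and Lemma 2 applies after a shift of origins. It gives the order $m^2(m^2-m+3)\leq3m^4$. □

From now on we use the coordinates $t_j=\log x_j$ on $T=(\log a,\log b)^d$, keeping the same names for all functions. Indices remain indices. With $\mathbf 1=(1,\ldots,1)$, homogeneity becomes

$$f(t+s\mathbf 1)=e^{\gamma s}f(t).\tag{3}$$

A *ray* is a nonempty intersection of $T$ with a line parallel to $\mathbf 1$. We write $t_{-j}$ for the coordinates other than $t_j$.

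**LEMMA 3** Let $f\in\mathcal F_m$ be homogeneous of degree $\gamma$, and put $N=144m^5$. Every ray meets an open box $B\subset T$ on which

$$f=H+R_0+\sum_{k\in\mathcal K}g_k(\psi_k).\tag{4}$$

Here $H$ has the form of the first sum in (2). The function $R_0$ is a finite sum of products of univariate $C^1$ functions, and has rank at most $N$ in $(t_j,t_{-j})$ for every $j$. The last sum has $C^1$ outer functions and runs over some of the original indices with two active variables, no two of which are equivalent on a sub-box.

**Proof** Let $p$ lie on the ray, and take $B=\prod_j(p_j+J)$ for a short open interval $J$. By shrinking $J$ finitely many times, arrange that each ratio $\phi_{j,k}'/\phi_{j,l}'$ of active components is constant either on all of $p_j+J$ or on no subinterval. Two indices that are equivalent on a sub-box are then equivalent on $B$. Merge the corresponding terms.

Put $M=3(2m)^4$. Since the indices are increasing, $s\mapsto\psi_k(p+s\mathbf 1)$ is a homeomorphism of $J$ onto $\psi_k(B)$. After further shrinking, each $g_k$ therefore belongs to $\mathcal E_M$ either on all of $\psi_k(B)$ or on no subinterval. Consider a term of the second kind with at least three active variables.

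*The inner function.* For fixed $s$, equation (3) is a relation among at most $2m$ terms on $B_s=B\cap(B-s\mathbf 1)$. By Proposition 1, every sub-box of $B_s$ contains a box on which $\psi_k$ is equivalent to some $\psi_l(\cdot+s\mathbf 1)$. By continuity, at every $t\in B_s$ the vector $\nabla\psi_k(t)$ is parallel to some $\nabla\psi_l(t+s\mathbf 1)$.

Hold $t+s\mathbf 1$ fixed and vary $s$. The direction of $\nabla\psi_k(t)$ is continuous and takes finitely many values, so it is constant. Thus $\phi_{j,k}'(t_j+s)/\phi_{j,k}'(t_j)$ is the same for all active $j$, and consequently depends only on $s$. It follows that the functions $\log\phi_{j,k}'$ are affine with a common slope $r$. After an affine normalization,

$$\psi_k=\sum_jw_je^{rt_j}\quad(r\neq0),\qquad\text{or}\qquad\psi_k=\sum_jw_jt_j\quad(r=0),$$

with $w_j\geq0$ and $\sum_jw_j=1$.

*The outer function.* Write $g=g_k$. The shifted and unshifted $k$th terms of (3) can now be merged. Up to a constant factor, their outer function is

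$$c_s(u)=e^{-\gamma s}g(e^{rs}u)-g(u),\qquad\text{or}\qquad c_s(u)=e^{-\gamma s}g(u+s)-g(u).$$

No remaining index is equivalent to $\psi_k$ on a sub-box. Indeed, equivalence to $\psi_l(\cdot+s\mathbf 1)$ would make $\psi_k(\cdot+s\mathbf 1)$ equivalent to $\psi_l(\cdot+s\mathbf 1)$. Proposition 1 gives $c_s\in\mathcal E_M$.

Divide by $s$ and let $s\to0$. If $r=0$, then $g'-\gamma g\in\mathcal E_M$, and so $g\in\mathcal E_{M+1}$. If $r\neq0$, put $\mu=\gamma/r$ and $Lg=ug'-\mu g$. Then $h=Lg\in\mathcal E_M$ and

$$Lc_s(u)=e^{-\gamma s}h(e^{rs}u)-h(u).\tag{5}$$

Write $h=h_0+h_1$, where $h_0$ is a polynomial of degree less than $M$, and $h_1$ is a sum of polynomials times $e^{\nu u}$ with $\nu$ in a finite set $\Lambda\not\ni0$. Choose a small $s$ for which $e^{rs}\Lambda$ and $\Lambda$ are disjoint. Let $-g_*$ be the part of $c_s$ with exponents in $\Lambda$. Since $L$ preserves exponents, (5) gives $Lg_*=h_1$. Solving $L(g-g_*)=h_0$ yields

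$$g(u)=\alpha u^\mu+\alpha'u^\mu\log u+\tilde g(u),\qquad\tilde g\in\mathcal E_{2M},$$

where $\alpha'=0$ unless $\mu\in\{0,\ldots,M-1\}$.

Place $\psi_k^\mu[\alpha+\alpha'(\log\psi_k-rt_1)]$ in $H$. Place the rest of this term, $\alpha'rt_1\psi_k^\mu+\tilde g(\psi_k)$, in $R_0$. Also place in $R_0$ the one-variable terms and the terms whose outer function has been shown to be in $\mathcal E_{M+1}$. Each contribution is a finite sum of products and has rank at most $3M$. Finally, $3mM=N$. □

**THEOREM 2** Every $f\in\mathcal F_m^*$ that is homogeneous of degree $\gamma$ has the form (2) on the whole cube. Moreover, there are nonzero polynomials $Q_1,\ldots,Q_d$, of degree at most $N=144m^5$, such that $Q_j(\partial/\partial t_j)R=0$. In particular, $f$ is real analytic.

**Proof** The last sum in (4) is empty. Since $H$ is homogeneous, so is $R=R_0$. On a smaller box and for small $s$,

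$$R(t_j+s,t_{-j})=e^{\gamma s}R(t_j,t_{-j}-s\mathbf 1).$$

Thus the small translates of all the sections $R(\cdot,t_{-j})$ lie in one space of dimension at most $N$. By (E), so do all their derivatives. The span of these derivatives is invariant under differentiation, so one operator $Q_j(\partial)$ of order at most $N$ annihilates it. Doing this for each $j$ places $R$ in the tensor product of the kernels of the $Q_j(\partial)$. This is (2) on the smaller box.

Hence $f$ is analytic near one point of every ray. By (3), it is analytic on $T$. The right side of (2) is analytic for all $t\in\mathbb R^d$, so any one of the local formulas holds throughout $T$. □

We now turn to terms with two regressors. There is no third variable with which to translate the outer function, so we replace finite rank by rapid decay of singular values.

Let $S_p$ denote the operators between $L_2$ spaces with $p$-summable singular values, and identify an integral operator with its kernel. We use the following standard properties (McCarthy, 1967):

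- $S_p$ is stable under composition with bounded operators, and $S_2$ consists of the square integrable kernels.
- The product of operators in $S_2$ and $S_p$, in either order, is in $S_{p'}$, where $1/p'=1/p+1/2$.
- For $p\leq1$, the sum of the $p$th powers of the singular values is subadditive and defines a complete metric.

It follows that $S_p$ is preserved when a kernel is multiplied by a bounded product $a_1(x)a_2(y)$. On a compact box it is also preserved by smooth multipliers, as a Fourier expansion shows. Membership on a compact box can be checked locally, by cutting the box into finitely many pieces.

Call $g$ *$p$-regular at $z$* if $g(z+u+v)$ is in $S_p$ on some square around the origin. This is an open condition on $z$. By a change of variables, it is equivalent to $g(\phi(x)+\chi(y))$ being in $S_p$ near any given point where this index, with both variables active, equals $z$.

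**LEMMA 4** Let $\psi_k=\phi_k(x)+\chi_k(y)$, $k=1,\ldots,m$, have $C^2$ components with positive derivatives. Suppose that the ratios $\kappa_k=\phi_k'(x)/\chi_k'(y)$ are distinct at a point $o$. If $g_k\in C^1$ and

$$\sum_k\big[(\phi_k'(x)+\chi_k'(y))\,g_k'(\psi_k)-\gamma g_k(\psi_k)\big]\tag{6}$$

has finite rank near $o$, then each $g_k$ is $p$-regular at $\psi_k(o)$ for every $p>0$.

**Proof** Take $o=0$ and $\phi_k(0)=\chi_k(0)=0$. Suppose that all the kernels $K_k=g_k'(\psi_k)$ are in $S_p$ near the origin; by continuity this holds for $p=2$. Write $\equiv$ for equality modulo $S_{p'}$ on some square around the origin.

Up to a kernel of rank one, $g_k(\psi_k)$ is obtained by integrating $\phi_k'K_k$ in $x$. Integration is in $S_2$, so $g_k(\psi_k)\equiv0$. By induction, it suffices to show that $K_k\equiv0$. From (6),

$$\sum_kA_kK_k\equiv0,\qquad A_k=\phi_k'(x)+\chi_k'(y)>0.\tag{7}$$

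Choose a real $\tau\neq0$ for which the numbers $\kappa_k(0)^{i\tau}$ are distinct. Let $U$ be the unitary Fourier multiplier $|\xi|^{i\tau}$ on $L_2(\mathbb R)$. Off the diagonal, its kernel is a constant times $|x-x'|^{-1-i\tau}$. The kernel of $UKU^{-1}$ is obtained from that of $K$ by applying $U$ in $x$ and $U^{-1}$ in $y$. We need three properties of this operation.

*Localization.* Let $I_0$ and $I_1$ be multiplication by the indicators of $[-\eta,\eta]$ and $[-2\eta,2\eta]$. Both $I_0U(1-I_1)$ and $(1-I_1)U^{-1}I_0$ are in $S_2$. From $K=I_1KI_1+(1-I_1)K+I_1K(1-I_1)$, we see that $K\in S_p$ and $K\equiv0$ imply $UKU^{-1}\equiv0$. Thus the operation is well defined, up to $\equiv$, on kernels given only near the origin.

*Change of variables.* If $a_1\in C^1$, $\phi\in C^2$, $\phi(0)=0$, $\phi'>0$, and $h$ is supported near zero, then near zero

$$U(a_1\cdot h\circ\phi)=a_1(\phi')^{i\tau}\,(Uh)\circ\phi+Wh,\tag{8}$$

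where $W$ has a bounded kernel. To see this, first use the multiplier $|\xi|^{-\zeta}$ with $0<\operatorname{Re}\zeta<1$. Its kernel is $c(\zeta)|x-x'|^{\zeta-1}$, where $c(\zeta)=[2\Gamma(\zeta)\cos(\pi\zeta/2)]^{-1}$. The corresponding remainder integrates $h(\phi(x'))$ against

$$c(\zeta)\Big[a_1(x')|x-x'|^{\zeta-1}-a_1(x)\phi'(x)^{-\zeta}\phi'(x')|\phi(x)-\phi(x')|^{\zeta-1}\Big].$$

By Taylor's formula, this is bounded uniformly as $\zeta\to-i\tau$. Pass to the limit for smooth $h$, and then extend by density.

*Kernels depending on $u+v$.* Let $G$ be $g_k'$ times a smooth cutoff that equals one near zero and is supported where $g_k'$ is $p$-regular. The operator $V$ with kernel $G(u+v)$ is a convolution composed with a reflection. It is therefore bounded and commutes with $U$. Also $VI_1$ and $I_0V$ are in $S_p$. Hence

$$I_0\big[V-UI_1VI_1U^{-1}\big]I_0=I_0U(1-I_1)\,VI_1\,U^{-1}I_0+I_0V\,U\,(1-I_1)U^{-1}I_0\in S_{p'}.$$

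Near the origin, $K_k$ is the kernel of $I_1VI_1$ evaluated at $(\phi_k(x),\chi_k(y))$. Apply (8) in $x$, its analogue with $-\tau$ in $y$, and then the last display. The result is

$$U(AK_k)U^{-1}\equiv\kappa_k^{i\tau}AK_k$$

whenever $A$ is a finite sum of products of univariate $C^1$ functions. Here $AK_k$ denotes the pointwise product.

Since $\kappa_k^{i\tau}$ is itself such a product, repeated application to (7) gives $\sum_k\kappa_k^{il\tau}A_kK_k\equiv0$ for $l=0,\ldots,m-1$. Combine these equations using the coefficients of the polynomial $\prod_{l\neq k}(Z-\kappa_l^{i\tau})$. We obtain

$$A_k\prod_{l\neq k}(\kappa_k^{i\tau}-\kappa_l^{i\tau})\,K_k\equiv0.$$

The multiplier is a finite sum of products of continuous functions and is nonzero at the origin. Call it $A$ after scaling it to equal one there. Then $1-A$ is a finite sum of products, each vanishing at the origin. On a small square, multiplication by $1-A$ is therefore a contraction of $S_{p'}$. The Neumann series shows that division by $A$ preserves $S_{p'}$, so $K_k\equiv0$. □

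Fix a period greater than $\log(b/a)$, to be used in every coordinate $t_j$.

**THEOREM 3** Let $f\in\mathcal F_m$ be homogeneous and have $C^2$ inner functions. On every compact subset of $T$, $f$ agrees with a periodic $C^1$ function whose Fourier coefficients are $p$-summable for every $p>0$.

**Proof** Fix a ray, take the decomposition (4), and let $R=f-H$. Euler's equation gives $\sum_j\partial_jR=\gamma R$. Freeze all coordinates except one pair. Then the sum (6), taken over the terms in which exactly that pair is active, has finite rank.

The ratios $\kappa_k$ of these terms are distinct on a dense open set, because no two indices are equivalent on a sub-box. By Lemma 4, each $g_k$, $k\in\mathcal K$, is $p$-regular for all $p$ on a dense open subset of $\psi_k(B)$. The indices increase strictly along the ray, so we can choose a point $t^0\in B$ on it at which all of them take values in these sets. On a small box around $t^0$, the kernel $R(t_j,t_{-j})$ then belongs to every $S_p$, for every $j$.

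On this box, $e^{-\gamma t_d}R$ depends only on the differences $t_j-t_d$. Multiply it by a smooth cutoff in those differences, with small support and equal to one near their values at $t^0$. Extend the product periodically, and call it $F$. Near any point of its support, $F$ is a translate of a smooth multiple of $R$. Hence $F(t_j,t_{-j})$ is in every $S_p$ on the torus.

The Fourier coefficients $\hat F(\nu)$ vanish unless $\sum_j\nu_j=0$. In the matrix with rows $\nu_j$ and columns $\nu_{-j}$, each column therefore has at most one nonzero entry. The rows are orthogonal, so the singular values are proportional to

$$s_j(l)=\Big(\sum_{\nu:\,\nu_j=l}|\hat F(\nu)|^2\Big)^{1/2},\qquad l\in\mathbb Z.$$

Since $|\hat F(\nu)|\leq s_j(\nu_j)$ for each $j$,

$$\sum_\nu|\hat F(\nu)|^{p}\leq\prod_{j=1}^d\sum_ls_j(l)^{p/d}<\infty\qquad\text{for every }p>0.$$

By (3), the formula $f=H+e^{\gamma t_d}F$ holds near every point of the ray. Smooth periodic functions have rapidly decreasing coefficients, and multiplication by them preserves $p$-summability. A smooth partition of unity completes the proof. □

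## 3 Estimator

**ASSUMPTION 1** The pairs $(x_i,\epsilon_i)$, $i=1,\ldots,n$, are iid, $x_i\in(a,b)^d$, and $y_i=f(x_i)+\epsilon_i$. For known positive constants $C$ and $\sigma$, $|f|\leq C$ and $E[e^{s\epsilon}\mid x]\leq e^{\sigma^2s^2/2}$ for all real $s$.

Let $\|\cdot\|$ be the $L_2$ norm under the distribution of the regressors. We use complexity-penalized least squares, as in Barron (1991). Given a finite set $\Omega_n$ of functions bounded by $C$, and penalties satisfying $\sum_{g\in\Omega_n}e^{-\ell(g)}\leq1$, let

$$\hat f_n\in\arg\min_{g\in\Omega_n}\Big\{\frac1{4\sigma^2}\sum_{i=1}^n[y_i-g(x_i)]^2+\ell(g)\Big\}.$$

Then, for a constant $C_1$ depending only on $C$ and $\sigma$,

$$E\|\hat f_n-f\|^2\leq C_1\min_{g\in\Omega_n}\big\{\|g-f\|^2+\ell(g)/n\big\}.\tag{9}$$

To verify this, put $Z_i(g)=\{[y_i-g(x_i)]^2-\epsilon_i^2\}/(4\sigma^2)$. Assumption 1 gives

$$E[e^{-Z_i(g)}\mid x_i]\leq e^{-(g-f)^2(x_i)/(8\sigma^2)}\leq1-c\,(g-f)^2(x_i)$$

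for some $c>0$. Hence $E\sum_g\exp\{cn\|g-f\|^2-\sum_iZ_i(g)-\ell(g)\}\leq1$. Keep only the term $g=\hat f_n$, apply Jensen's inequality, and use the definition of $\hat f_n$.

**DEFINITION 2** The set $\mathcal H$ consists of the functions in $\mathcal F_m^*$ that are homogeneous of some degree and satisfy $|f|\leq C$ and $|\nabla f|\leq C$.

The derivative bounds in Definition 1 of Coppejans (2000) imply bounds of this kind. The degree of homogeneity need not be known.

**THEOREM 4** (i) Under Assumption 1, there is an estimator for which

$$\sup_{f\in\mathcal H}E\|\hat f_n-f\|^2=O(\log n/n),$$

uniformly over the distribution of the regressors.

(ii) Let $d\geq3$ and $m\geq3$, let the regressors be uniform, and let the errors be independent standard normal. If $C$ is large enough, then for large $n$ every estimator has maximal risk at least $c\log n/n$ over $\mathcal H$, for some $c>0$. This holds even over the functions of the form (1) that have degree one, equal weights, and components bounded in $C^3$ by a sufficiently large constant.

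**Proof** (i) We first show that $\mathcal H$ can be covered by $\eta^{-O(1)}$ balls of radius $\eta$ in the supremum norm. This needs an argument because the parameters in (2) are not bounded.

Take $f\in\mathcal H$, with $Q_j$ as in Theorem 2. For each root $\nu$ of $Q_j$ with $|\operatorname{Im}\nu|>1/\eta$, counted with multiplicity, apply the averaging operator

$$f\longmapsto\theta f(t)+(1-\theta)f(t_j+h,t_{-j}),\qquad h=\frac{\pi}{|\operatorname{Im}\nu|},\qquad\theta=\frac{e^{h\operatorname{Re}\nu}}{1+e^{h\operatorname{Re}\nu}}.$$

This annihilates $e^{\nu t_j}$ and lowers the degree of any polynomial multiplying it. After at most $dN$ steps, we obtain a function $\tilde f$ of the form (2), with at most $m2^{dN}$ terms in the first sum and with $|\operatorname{Im}\nu|\leq1/\eta$ for all exponents.

Let $\Pi$ be the projection onto the closed cube obtained by moving each face of $T$ inward by $4dN\eta$. The function $\tilde f$ is an average of small translates of $f$. Hence $|\tilde f\circ\Pi|\leq C$ and $\sup|f-\tilde f\circ\Pi|=O(\eta)$.

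Write each remaining exponent as $il+\nu'$, where $l$ is an integer and $|\operatorname{Im}\nu'|\leq1$. There are $O(\eta^{-dN})$ choices for these integers. For each choice,

$$\tilde f(t)=\Phi(\vartheta,t,z(t)),$$

where $z(t)$ lists the corresponding $\cos lt_j$ and $\sin lt_j$, and $\vartheta$ is a parameter of fixed dimension. The function $\Phi$ depends neither on $\eta$ nor on the integers. It is built from arithmetic operations, exponentials, logarithms, and sines and cosines of bounded arguments.

Such functions are definable in an o-minimal structure (van den Dries and Miller, 1994). A definable family of sets in such a structure has finite Vapnik–Chervonenkis dimension (Laskowski, 1992). So, for each choice of integers, the subgraphs of the functions $\tilde f\circ\Pi$ have dimension bounded independently of $\eta$. A uniformly bounded class with this property has $L_2$ covering numbers $\eta^{-O(1)}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

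Summing over the choices, $\mathcal H$ has polynomial covering numbers in $L_2(dt)$. For functions with bounded supremum and Lipschitz norms, $\|h\|_\infty=O(\|h\|_{L_2(dt)}^{2/(d+2)})$. The covering numbers in the supremum norm are therefore polynomial as well. Now take for $\Omega_n$ a minimal $n^{-1/2}$-net of $\mathcal H$ in that norm, put $\ell=\log|\Omega_n|=O(\log n)$, and apply (9).

(ii) For $k=1,2,3$, let $\phi_k(x)=\sqrt x\,[1+\delta\cos(\omega\log x+2\pi k/3)]$, and set

$$f_\omega(x)=\frac13\sum_{k=1}^3\Big(\frac1d\sum_{j=1}^d\phi_k(x_j)\Big)^2=\frac1{d^2}\sum_{j,l}\sqrt{x_jx_l}\,\Big[1+\frac{\delta^2}2\cos\Big(\omega\log\frac{x_j}{x_l}\Big)\Big].$$

This function is homogeneous of degree one. Take $\delta^4=c_0\log n/n$, and let $\omega$ range over the positive multiples of a large constant $\omega_0$ up to $n^{1/13}$. Then $\delta\omega^3\to0$, so $\phi_k\to\sqrt x$ in $C^3$, uniformly in $\omega$. Thus every $f_\omega$ lies in the stated class for large $n$, also after the affine normalization $\phi_k(a)=a$, $\phi_k(b)=b$.

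For $\omega\neq\omega'$, the frequency vectors appearing in $f_\omega-f_{\omega'}$, as a function of $t$, are at least $\omega_0$ apart. By the Riemann–Lebesgue lemma, for large $\omega_0$,

$$c_1\delta^4\leq\|f_\omega-f_{\omega'}\|^2\leq c_2\delta^4,$$

with positive constants that do not depend on $c_0$ or $n$. The Kullback–Leibler divergences between the sample distributions are at most $c_0c_2(\log n)/2$. The logarithm of the number of alternatives is $(\log n)/13-O(1)$. For small $c_0$, Fano's inequality gives the result. □

The lower bound identifies one source of the logarithm: the search for an unknown frequency. The last result allows terms with two regressors, and so covers $d=2$.

**THEOREM 5** Suppose that Assumption 1 holds and that the regressors lie in a compact subset of $(a,b)^d$. There is one estimator such that, for every $m$, every homogeneous $f\in\mathcal F_m$ with $C^2$ inner functions, and every $\eta>0$,

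$$E\|\hat f_n-f\|^2=O(n^{-1+\eta}).$$

The constant may depend on $f$, $\eta$, and the compact set.

**Proof** Consider real parts of Fourier sums in $t$ with $1\leq s\leq n$ terms and frequencies in $\{-n,\ldots,n\}^d$. Require the real and imaginary parts of the coefficients to be multiples of $n^{-2}$ bounded by $n$. Let $\Omega_n$ consist of these functions truncated at $\pm C$. The penalty $\ell=C_2s\log n$ is admissible for a constant $C_2$ depending on $d$.

We may assume $\eta<1$. Take the periodic function in Theorem 3. It is Lipschitz, so its product Fejér mean of order $n$ is uniformly within $O(\log n/n)$ of it. Forming this mean does not increase the modulus of any coefficient. Keeping the $s=\lceil n^{\eta/2}\rceil$ largest coefficients adds a uniform error $O(s^{1-1/p})$, which is $O(n^{-1/2})$ for small $p$. Rounding adds $O(1/n)$, and truncation does not increase the error. Now apply (9). □

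## 4 Examples

Three models illustrate the conclusions and the roles of the assumptions.

**Model 1**

$$f(x)=\sum_j\lambda_jx_j\log x_j-\bar x\log\bar x,\qquad\bar x=\sum_j\lambda_jx_j,$$

where the weights are positive and sum to one, and $a>1$. This is a two-term Lin-Supe function of degree one, although neither term is homogeneous. Theorem 1 therefore cannot be applied term by term. In the form (2), the function is $-\bar x\log(\bar x/x_1)+\sum_j\lambda_jx_j\log(x_j/x_1)$, which shows how the logarithmic factor arises.

**Model 2**

$$f(x_1,x_2)=\log\Theta\big(\log(x_1/x_2)\big),$$

where $\Theta$ is Jacobi's theta function with modulus $0<\kappa<1$. Its addition formula (Whittaker and Watson, 1927, Chapters 21 and 22) gives

$$f=\log\big(1-\kappa^2\operatorname{sn}^2t_1\operatorname{sn}^2t_2\big)-\log\Theta(t_1+t_2)+2\log\frac{\Theta(t_1)\Theta(t_2)}{\Theta(0)}.$$

Suppose that $[\log a,\log b]$ lies strictly between zero and the real quarter period. This is then a three-term Lin-Supe function of degree zero, with equal weights and increasing inner functions $\log\operatorname{sn}t$, $t$, and $\log\Theta(t)$.

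It is not of the form (2). When $d=2$ and $\gamma=0$, the derivative of (2) in $t_1$, for fixed $t_2$, has its complex poles on finitely many vertical lines, whereas $\Theta'/\Theta$ has a lattice of poles. Thus Theorem 2 does not extend to two-regressor terms.

**Model 3**

$$f(x)=g(\log x_1+\log x_2-2\log x_3).$$

This single term has degree zero for every $g$, but one of its inner functions is decreasing. Monotonicity therefore cannot be dropped from the results. Neither can differentiability: with merely continuous components, the Kolmogorov–Lorentz theorem represents every continuous homogeneous function on the closed cube.

## 5 Conclusion

A smooth monotone superposition contains many unknown functions. Yet when no term involves exactly two regressors, homogeneity confines it to a parametric family. A researcher who believes both restrictions can estimate the regression function at nearly the parametric rate. One who chose the model for its flexibility should know that, under the same condition, no finite number of terms represents a homogeneous technology that fails to be analytic.

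The results concern exact homogeneity of the regression function. They do not give the rate of a spline estimator on which homogeneity is imposed only at the knots. The estimators of Section 3 establish what is attainable and are not proposed as practical algorithms.

Two questions remain. The bound $144m^5$ was not optimized, and the smallest valid order is unknown. More importantly, we have not determined whether homogeneous functions with two-regressor terms also lie in a finite-dimensional family, or whether Theorem 5 holds uniformly over bounded classes.
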